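\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newtheorem{Claim}{Claim}

\def\Rset{{\mathbb R}}
\def\ou{\overline{u}}
\def\ov{\overline{v}}
\def\ow{\overline{w}}

\numberwithin{equation}{section}

\begin{document}

\title[Critical points without compactness]{A Short Proof of a Nonsmooth\\
Critical Point Theorem Without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive Jabri's minimax critical point theorem for locally Lipschitz
functionals directly from the definition of Clarke's derivative, by a
single chain of inequalities valid in any Banach space. Adding a
separation argument, we also prove his theorem on quasi-concave
$C^1$-functionals, for which a continuous selection of maximizers need
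not exist.
\end{abstract}

\maketitle

A classical way to find a critical point of a functional $\Phi$ on a
space $V\oplus W$ is to maximize over $V$ and then minimize over $W$.
The main theorem of Jabri \cite[Theorem~5]{J} says that this works for
every locally Lipschitz $\Phi$, with no Palais-Smale condition, provided
the maximizer can be chosen continuously.

We prove that theorem, in full generality, as Theorem~\ref{thm-main}
below. The argument of \cite{J} examines the directions of $V$ and of $W$
separately, using Lebourg's mean value theorem and the upper
semi-continuity of Clarke's derivative, and it leaves a gap at the mixed
directions. Ours treats every direction at once and quotes no theorem.
The idea is that the base point of a Clarke difference quotient is free
to move, so it can absorb the $V$-component of the direction.

The model case put forward in \cite[Theorem~1]{J} reads as follows.

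\begin{thm}\label{thm1}
Let $E=V\oplus W$ be a reflexive Banach space, with $\dim V<\infty$, and
let $\Phi\in C^1(E,\Rset)$. Assume that\\
\textup{(i)} $\Phi(w)\to+\infty$ as $\|w\|\to\infty$ in $W$;\\
\textup{(ii)} $v\mapsto\Phi(v+w)$ is quasi-concave on $V$ for each
$w\in W$;\\
\textup{(iii)} $\Phi(v+w)\to-\infty$ as $\|v\|\to\infty$ in $V$,
uniformly for $w$ in bounded subsets of $W$;\\
\textup{(iv)} $w\mapsto\Phi(v+w)$ is weakly lower semi-continuous on $W$
for each $v\in V$.

Then
$$
c=\min_{w\in W}\max_{v\in V}\Phi(v+w)
$$
exists and is a critical value of $\Phi$.
\end{thm}

In \cite{J} this is presented as a corollary of the main theorem.
However, its hypotheses do not yield a continuous selection
(Remark~\ref{rk-selection}), so we supply a short proof that needs none.

Section~1 discusses earlier work and Section~2 fixes the definitions.
Section~3 contains the proof of the main theorem, two corollaries and the
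proof of Theorem~\ref{thm1}.

\section{The Origins of the Argument}

The max-then-min reduction was used for nonlinear problems by Dolph
\cite{Dolph} in 1949, and later by Thews \cite{Thews}. Jabri and
Moussaoui \cite{J-M} gave it an abstract form. They obtained
Theorem~\ref{thm1} with strict quasi-concavity in (ii), or with concavity
when $E$ is a Hilbert space, and asked whether quasi-concavity is enough;
see the account in \cite{J}. Further nonsmooth versions of the reduction
are due to Gasi\'nski, Motreanu and Papageorgiou \cite{G-M-P} and, in
reflexive spaces, to Boukhrisse and El Allali \cite{B-E}.

In optimization, the same question belongs to the study of value
functions, which goes back to Danskin \cite{Danskin}. Mordukhovich
\cite[Theorem~1.108]{Mord} estimates the limiting subdifferential of a
value function whose solution map is inner semi-continuous. Guo, Ye and
Zhang \cite{G-Y-Z} convexify this estimate to obtain stationarity at a
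single maximizer for smooth constrained problems in finite dimension.
That route passes through the subdifferential calculus of the value
function, which is not needed here.

Our closest source is Jabri's own proof, where the comparison
\eqref{eq-key} already occurs for $g=0$. What we add is the shift of the
base point by $-tg$, and the observation that the comparison is then the
entire proof. In the proof of Theorem~\ref{thm1}, the first step is
Danskin's standard argument. The second uses the connectedness of a
segment, a device familiar from elementary proofs of Sion's minimax
theorem such as \cite{Komiya}.

\section{Some Elements of Nonsmooth and Convex Analysis}

Throughout, $E=V\oplus W$ is a real Banach space, split into two closed
subspaces. For a locally Lipschitz $\Phi\colon E\to\Rset$, Clarke
\cite{Clarke} defines
\begin{gather*}
\Phi^\circ(u;d)=\limsup_{y\to u,\ t\downarrow0}
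\frac{\Phi(y+td)-\Phi(y)}{t},\\
\partial\Phi(u)=\big\{\xi\in E^*;\
\langle\xi,d\rangle\leq\Phi^\circ(u;d)\text{ for all }d\in E\big\}.
\end{gather*}

\begin{defn}
The point $u$ is \emph{critical} if $0\in\partial\Phi(u)$, that is, if
$\Phi^\circ(u;d)\geq0$ for every $d\in E$.
\end{defn}

The main theorem requires nothing more. For Theorem~\ref{thm1} we use two
textbook facts. First, if $\Phi$ is $C^1$, then
$\Phi^\circ(u;d)=\langle\Phi'(u),d\rangle$ by the ordinary mean value
theorem. Second, Hahn-Banach separation in the weak-$*$ topology gives:
\begin{itemize}
\item[(S)] If $C\subset E^*$ is nonempty, convex and compact, and
$\xi\in E^*\setminus C$, then some $d\in E$ satisfies
$\langle\xi,d\rangle<\langle\eta,d\rangle$ for all $\eta\in C$.
\end{itemize}

\section{Continuous Selections and Critical Points}

Here is the main theorem of \cite{J}.

\begin{thm}\label{thm-main}
Let $\Phi$ be locally Lipschitz on the Banach space $E=V\oplus W$, and put
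$\varphi(w)=\sup_{v\in V}\Phi(v+w)$ for $w\in W$. Assume that\\
\textup{(a)} $V(w)=\{v\in V;\ \Phi(v+w)=\varphi(w)\}$ is nonempty for
each $w\in W$;\\
\textup{(b)} $\varphi$ attains its minimum over $W$ at a point $\ow$;\\
\textup{(c)} there is a continuous $s\colon W\to V$ with $s(w)\in V(w)$
for each $w\in W$.

Then $\ou=s(\ow)+\ow$ is a critical point of $\Phi$, and
$$
\Phi(\ou)=\min_{w\in W}\max_{v\in V}\Phi(v+w).
$$
\end{thm}

\begin{proof}
The value $\Phi(\ou)=\varphi(\ow)$ is the stated minimax. Let $d=g+h$ be
any direction, with $g\in V$ and $h\in W$. For $t>0$ set
$$
y_t=\ow+s(\ow+th)-tg.
$$
Since $y_t\in\ow+V$ and $y_t+td=s(\ow+th)+(\ow+th)$, we have
\begin{equation}\label{eq-key}
\Phi(y_t)\leq\varphi(\ow)\leq\varphi(\ow+th)=\Phi(y_t+td).
\end{equation}
By (c), $y_t\to\ou$ as $t\downarrow0$. Hence $\Phi^\circ(\ou;d)\geq0$.
\end{proof}

\begin{rk}
Mixed directions cannot be skipped. For $\Phi(v,w)=\max\{v,w\}$ on
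$\Rset^2$, the function $\Phi^\circ(0;\cdot)=\Phi$ is nonnegative on both
axes, yet $0$ is not critical. The proof in \cite{J} concludes from the
stronger assertion that $\Phi^\circ(\ou;\cdot)$ vanishes on $V$ and on
$W$. This fails for $\Phi(v,w)=|w|-|v|$, which satisfies (a)--(c) and has
$\Phi^\circ(0;(g,h))=|g|+|h|$.
\end{rk}

The proof needs maximizers only along one sequence. Indeed, under (a) and
(b) alone, \eqref{eq-key} holds at $t=t_n$ with base point
$\ow+v_n-t_ng$, for any $v_n\in V(\ow+t_nh)$. So for $g\in V$, $h\in W$
and $t_n\downarrow0$,
\begin{equation}\label{eq-seq}
V(\ow+t_nh)\ni v_n\to\ov
\quad\Longrightarrow\quad
\Phi^\circ(\ov+\ow;g+h)\geq0.
\end{equation}
This removes both Michael's selection theorem and the convexity of $V(w)$
from \cite[Corollary~6]{J}.

\begin{cor}
Let $\Phi$ be locally Lipschitz and satisfy \textup{(a)} and
\textup{(b)}. If the multivalued mapping $w\mapsto V(w)$ is lower
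semi-continuous, then every point of $\ow+V(\ow)$ is critical.
\end{cor}

\begin{proof}
For $\ov\in V(\ow)$ and $h\in W$, lower semi-continuity gives
$\operatorname{dist}(\ov,V(\ow+h/n))\to0$. Apply \eqref{eq-seq}.
\end{proof}

To reach the hypotheses of Theorem~\ref{thm1} we use the direct method.

\begin{Claim}\label{claim}
Let $E$ be reflexive, $\dim V<\infty$, and let $\Phi$ be continuous and
satisfy (i), (iii) and (iv). Then (a) and (b) hold. Moreover, if
$w_n\to w$ and $v_n\in V(w_n)$, then a subsequence of $(v_n)$ converges
to a point of $V(w)$.
\end{Claim}

\begin{proof}
Condition (a) follows from (iii) and $\dim V<\infty$. The supremum
$\varphi$ is weakly lower semi-continuous by (iv), and coercive by (i)
because $\varphi\geq\Phi$ on $W$. As $W$ is reflexive, (b) follows.
Finally, $\Phi(v_n+w_n)\geq\Phi(w_n)\to\Phi(w)$, so $(v_n)$ is bounded by
(iii). Extract a convergent subsequence and pass to the limit in
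$\Phi(v_n+w_n)\geq\Phi(v+w_n)$, for each $v\in V$.
\end{proof}

We recover \cite[Corollary~7]{J} at once.

\begin{cor}
In the setting of Claim~\ref{claim}, let $\Phi$ be locally Lipschitz and
strictly quasi-concave on each $w+V$. Then the conclusion of
Theorem~\ref{thm-main} holds.
\end{cor}

\begin{proof}
Each $V(w)$ is a single point $s(w)$, and $s$ is continuous by
Claim~\ref{claim}.
\end{proof}

\begin{rk}\label{rk-selection}
Without strictness, (c) may fail. On $\Rset^2$, the $C^1$-functional
$$
\Phi(v,w)=w^2+vw-(|v|-1)_+^2
$$
satisfies (i)--(iv) and is even concave in $v$. But
$V(w)=\{\operatorname{sgn}w+w/2\}$ for $w\neq0$, so no selection is
continuous at $0$.
\end{rk}

In place of a selection we use the following fact: the derivatives of
$\Phi$ at the maximizers form a convex set.

\begin{proof}[Proof of Theorem~\ref{thm1}]
By Claim~\ref{claim}, $\varphi$ has a minimizer $\ow$, and
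$K=\ow+V(\ow)$ is nonempty and compact. It is convex by (ii), and
$\Phi=c$ on $K$. We show that the compact set $\Phi'(K)\subset E^*$
contains $0$.

Given $d=g+h$, choose $v_n\in V(\ow+h/n)$. Claim~\ref{claim} and
\eqref{eq-seq}, applied along a subsequence, show that
\begin{equation}\label{eq-dir}
\text{for each $d\in E$ there is $u\in K$ with }
\langle\Phi'(u),d\rangle\geq0.
\end{equation}

Next let $a,b\in K$, $u\in[a,b]$ and $d\in E$. The segment $[a,b]+td$
lies in a translate of $V$, so (ii) gives
$$
\Phi(u+td)\geq\min\{\Phi(a+td),\Phi(b+td)\}.
$$
Subtracting $c$, dividing by $t$ and letting $t\downarrow0$, we get
$$
\langle\Phi'(u),d\rangle\geq
\min\{\langle\Phi'(a),d\rangle,\langle\Phi'(b),d\rangle\}.
$$
As $d$ is arbitrary, (S) yields $\Phi'(u)\in[\Phi'(a),\Phi'(b)]$. Thus
$\Phi'([a,b])$ is a connected subset of this segment containing its
endpoints, and hence is the whole segment. So $\Phi'(K)$ is convex.

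If $0\notin\Phi'(K)$, then (S) gives $d$ with
$\langle\Phi'(u),-d\rangle<0$ for all $u\in K$, contrary to
\eqref{eq-dir}.
\end{proof}

Finally, \cite[Theorem~9]{J} states a variant of Theorem~\ref{thm1} in
which weak upper semi-continuity of $\Phi$ replaces $\dim V<\infty$. That
variant is false, even if (iv) is retained.

\begin{rk}
Take $V=\ell^2$, with basis $(e_n)_{n\geq0}$, and $W=\Rset$. Let $\chi$
be smooth, supported in $(1/2,4)$ and equal to $1$ on $[1,2]$. Put
$p(w)=\sum_n 2w\chi(2^nw)e_n$ and
$$
\Phi(v,w)=w^2-w+\langle v,p(w)\rangle
-\sum_n4^{-n}\langle v,e_n\rangle^2-(\|v\|-1)_+^2 .
$$
The derivatives of the coordinates of $p$ are continuous and uniformly
bounded, and at most three are nonzero at any $w$. So $p$ is Lipschitz
and its coordinatewise derivative is bounded and weakly continuous, which
makes $\Phi$ of class $C^1$. It is concave in $v$ and satisfies
(i)--(iv). It is weakly upper semi-continuous on bounded sets, hence
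everywhere by (iii) and $\dim W=1$.

We have $\varphi(0)=0$ and $V(0)=\{0\}$. If $w\notin[0,1]$, then
$\varphi(w)\geq w^2-w>0$. If $0<w\leq1$, choose $n$ with
$1\leq2^nw\leq2$; then
$\varphi(w)\geq\Phi(e_n,w)=w^2+w-4^{-n}\geq w>0$. Thus $c=0$. By
concavity, any critical point $(v,w)$ has $v\in V(w)$, so the only
candidate at level $0$ is the origin. But $\partial_w\Phi(0,0)=-1$.
\end{rk}

\end{document}
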